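# Explainable $k$-Means Clustering with Few Extra Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold tree explains a $k$-means clustering by single-feature tests, and a larger tree can have a lower cost. We study how quickly the cost falls as leaves are added. For every $0\le s\le k$, we give a randomized polynomial-time algorithm that builds a tree with at most $k+s$ leaves, labeled by $k$ clusters, with approximation ratio
$$O\!\left(\frac{k\log^2(s+2)}{s+1}\right).$$
We prove a matching lower bound for all $(\ln\ln k)^2\le s\le k$. The guarantee of ExKMC is $O(k^2)$, and the best subsequent guarantees are $O(k\log\log k)$ and $O(\frac ks\log^2k\log\log k)$. These show no benefit from the first $\log^2k$ extra leaves. Our bound shows that any unbounded number of extra leaves gives ratio $o(k)$, and that the logarithmic loss is governed by $s$ rather than by $k$.

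## 1 Introduction

A $k$-means clustering assigns each point to its nearest center, and this rule may involve every feature. Dasgupta, Frost, Moshkovitz, and Rashtchian [1] proposed describing the clusters by a threshold tree instead. Their IMM algorithm uses $k$ leaves and is an $O(k^2)$ approximation to the optimal unconstrained cost.

Frost, Moshkovitz, and Rashtchian [2] allowed $k'=k+s$ leaves, several of which may belong to the same cluster. Their algorithm, ExKMC, greedily expands the IMM tree. A few extra leaves help considerably in their experiments, but their worst-case guarantee [2, Theorem 3] is $O(k^2)$ for every $k'$.

We ask what $s$ extra leaves are worth in the worst case. The main difficulty arises when $s$ is much smaller than any power of $k$. A natural analysis charges the squared diameter of a node to each point that is separated from its center there. A few distant centers can keep this diameter large for about $\log k$ cuts, although only about $\log s$ levels of the tree ought to matter.

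We avoid this charge by building the tree in two stages. The first stage fixes the shape of the tree and confines each threshold to a narrow window. A coding argument shows that the centers in a window typically follow only about $\sqrt k$ different routes until they reach a node of small diameter. The second stage chooses the exact thresholds. It arranges that a point which barely falls on the wrong side is accompanied on its route by a nearby center.

### 1.1 Related Work

For exactly $k$ leaves, the ratio was reduced to $k\cdot\mathrm{polylog}\,k$ in [3, 4, 5], and then to $O(k\log\log k)$ by Gupta, Pittu, Svensson, and Yuan [6]. A lower bound of $\Omega(k)$ appears in [4, 5]. Bounds that depend on the dimension are given in [8, 9].

The closest work is that of Makarychev and Shan [7]. With $k+s$ leaves in expectation, they obtain ratio $O(\frac ks\log^2k\log\log k)$. They also prove a lower bound of $\Omega(\frac ks\log^2k)$ for $\sqrt k\ln^3k<s<k/100$.

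We reuse several ideas from these papers. Sampling cuts around a median, and sharing the centers near a cut between both children, come from [7]. Forbidding cuts that separate very close centers comes from [3, 4]. Our hard cuts follow the rule of [5]. Our hard dataset combines the grid instances of [1, 3, 5, 7] with the linear maps modulo a prime used in [4].

### 1.2 Our contributions

**One bound for every budget.** We obtain ratio $O(k\log^2(s+2)/(s+1))$ for all $0\le s\le k$ (Theorem 1). This improves on both [6] and [7] throughout the range, and the leaf budget is never exceeded.

**Few leaves already help.** The gain is largest when $s=k^{o(1)}$. For example, $\log k$ extra leaves give ratio $O(k(\log\log k)^2/\log k)$, where the previous bound was $O(k\log\log k)$.

**Optimality.** The ratio is optimal up to a constant factor for $(\ln\ln k)^2\le s\le k$, and also for bounded $s$ (Theorem 2). For the remaining values of $s$, our bounds differ by a factor $O((\log\log\log k)^2)$.

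## 2 Preliminaries

Let $\mathcal X\subseteq\mathbb R^d$ be a finite multiset and $\mathcal M$ a set of $k$ reference centers. Let $c(x)$ be a center nearest to $x$, and let $\mathcal X_c=\{x:c(x)=c\}$. Put
$$E_{c,i}=\sum_{x\in\mathcal X_c}(x_i-c_i)^2,\qquad E_c=\sum_iE_{c,i},\qquad \mathrm{cost}(\mathcal M)=\sum_cE_c .$$
Norms are Euclidean, and $\lesssim$ hides absolute constants.

**Explainable clustering.** A *cut* $\omega=(i,\theta)$ tests whether $x_i\le\theta$. A threshold tree has a cut at each internal node. We label its leaves by centers and write $T(x)$ for the label that $x$ receives. The quantity
$$\mathrm{cost}_{\mathcal M}(T)=\sum_x\|x-T(x)\|^2$$
bounds from above both the $k$-means cost of the induced $k$-clustering and the surrogate cost of [2]. For $Y\subseteq \mathcal X_c$, let $N_{Y,i}(\theta)$ count the points of $Y$ that $(i,\theta)$ separates from $c$. We write $N_{c,i}$ when $Y=\mathcal X_c$. An integral $d\omega$ integrates over $\theta$ and sums over $i$.

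**Normalization.** We assume that $k$ exceeds a large constant, since otherwise the $O(k^2)$ bound for IMM [1] suffices. If $\mathrm{cost}(\mathcal M)=0$, any tree separating the centers has cost zero. Otherwise we rescale so that $\mathrm{cost}(\mathcal M)=k$. Center $c$ gets *weight* $w_c=1+E_c$, so the total weight is $2k$. For a set $I$ of centers, $w(I)$ and $E_i(I)$ denote the sums of $w_c$ and $E_{c,i}$ over $I$.

**Problem formulation.** Given $\mathcal X$, $\mathcal M$, and $0\le s\le k$, we seek a labeled tree $T$ with at most $k+s$ leaves for which $\mathrm{cost}_{\mathcal M}(T)/\mathrm{cost}(\mathcal M)$ is small.

## 3 Our Algorithm

We replace the leaf budget by a price $\lambda$ per extra leaf:
$$\lambda=W_0^2,\qquad W_0=\frac{Ak\ln(s+2)}{s+1}.$$
The constant $A\ge1$ is chosen last, and hidden constants in the analysis do not depend on it.

### 3.1 Tokens and the bill

A *token* is a pair $(c,Y)$ with $Y\subseteq\mathcal X_c$. The root holds the $k$ tokens $(c,\mathcal X_c)$. When a node is split, each of its tokens moves to the side containing $c$ and keeps the points of $Y$ on that side, possibly none. Any other points of $Y$ are either *dropped* or *rescued*. Rescued points form a new token for $c$ on the other side.

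At the end, no leaf holds two tokens. We delete the subtrees without tokens, contract nodes with one child, and label each leaf by the center of its token. This has the following consequence.

> **(P)** If the path of $x$ before the deletion visits a node holding a token, then $T(x)$ is the center of a token of that node.

**Definition 1 (Bill).** The *bill* is
$$\lambda\cdot\#\{\text{rescues}\}+\sum_{x\text{ dropped}}\|c(x)-T(x)\|^2 .$$

The tree has $k+\#\{\text{rescues}\}$ leaves, and $\mathrm{cost}_{\mathcal M}(T)\le2k+2\cdot\text{bill}$.

### 3.2 Random cuts

Every node has a set $S$ of centers, which includes the centers of its tokens. The root has $S=\mathcal M$, and nodes with $|S|=1$ are leaves. At any other node we use the following notation.

- $W=w(S)$, and $m$ is a coordinatewise weighted median of $S$.
- The *scale* $R$ is the least power of two that is at least the diameter of $S$. Negative exponents are allowed, and leaves have scale $0$.
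- $\Delta$ is the length of the diagonal of the bounding box of $S$.
- $a_{c,i}=|c_i-m_i|$ and $r_c=\|c-m\|$.

We only consider cuts $(i,\theta)$ with centers of $S$ strictly on both sides. Such a cut has *height* $a=|\theta-m_i|$. For a parameter $\eta\le10^{-3}$, its *window* is
$$I=\{c\in S:|c_i-\theta|\le\eta a\}.$$
Its *inner set* consists of $I$ and the centers on the same side as $m$. Its *outer set* consists of $I$ and the centers on the other side. We write $pW$ for the weight of the outer set, so $p\le1/2$.

A center is in the *core* if $r_c\le R/k^2$. A cut is *admissible* if it separates no two centers of $S$ at distance at most $R/k^2$, and if $a>2a_{c,i}$ for every core center $c$.

To *draw a cut with intensity $f$*, we take the first point of a Poisson process with intensity $f(\omega)\,d\omega\,dt$. We denote the waiting time by $\tau$.

**Many extra leaves.** If $s+1>k^{1/200}$, a one-stage algorithm suffices. Set $\eta=10^{-3}$, and let $S$ be exactly the set of centers with a token at the node. Draw a cut with intensity $a$ on the admissible cuts. Rescue the separated points of $(c,Y)$ if $c\in I$ and $R^2N_{Y,i}(\theta)>\lambda$, and drop them otherwise.

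### 3.3 Few extra leaves

Now suppose that $s+1\le k^{1/200}$. Set
$$h=k^{1/100},\qquad \eta=h^{-2},\qquad J=W_0/\ln^5k,\qquad \beta=(\ln k)^{-3/4},\qquad K=400 .$$
Then $J\ge k/h$. Let $B$ contain each power of two independently with probability $\beta$. For a scale $R$, put
$$R^+=\min\{r\in B:r\ge R\},\qquad R^-=\max\{r\in B:r<R\}.$$

Let $L(p)=2+\ln(1/p)$. At a node, let $p_{c,i}$ be the fraction of the weight that lies, in coordinate $i$, on the same side of $m_i$ as $c_i$ and at least as far away. (Take $p_{c,i}=1$ if $c_i=m_i$.) Define
$$\rho_c=\sum_ia_{c,i}^2L(p_{c,i})^2,\qquad Z=\frac1W\sum_{c\in S}w_c\rho_c,\qquad \psi_c=\rho_c+Z .$$
The number $\psi_c$ will replace $R^2$ as the main charge for a dropped point of $c$. Writing $\psi(\cdot)$ for sums over sets, we have $\psi(S)\le\sum_cw_c\psi_c=2WZ$. For a cut, define
$$F=\frac1{\eta a}\sum_{c\in I}\sqrt{\psi_cE_{c,i}},\qquad y=pWL(p),\qquad \Lambda=1+\ln\Big(1+\frac{W_0}{pW}\Big).$$

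**Stage 1: the skeleton.** This stage does not use tokens. A node is *hard* if $\Delta^2>h(R^+)^2$. There we take the cut that minimizes $\sum_{c\in S}N_{c,i}(\theta)$ divided by the number of centers on its smaller side. This cut partitions $S$ between the children and takes no time.

Every other internal node is *soft*. A soft node is *active* if $W\ge J$ and $Z\ge\Delta^2/h^7$. At a soft node we take the first cut produced by two independent processes.

- *Plain cuts* have intensity $a$ on the admissible cuts with $w(I)\le K\eta W$ and $\psi(I)\le K\eta\,\psi(S)$.
- *Boosted cuts* occur only at active nodes. They have intensity $aL(p)\Lambda$ on the admissible cuts with $p\ge h^{-8}$, $F\le Ky$, and $w(I)\le K\eta pW$.

The children receive the inner and outer sets.

**Stage 2: the charges.** Consider a soft node $u$ and its cut. We define a number $b$, and numbers $\pi_c$ for $c\in I$, in three cases.

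- The cut is *light* if $w(I)\le K\eta J$. Set $b=0$ and $\pi_c=R^2$.
- It is *stale* if it is not light and $R^+>hR$. Set $b=R^2$ and $\pi_c=0$.
- Otherwise it is *regular*. Set $b=(R^-)^2$, and define $\pi_c$ as follows.

All descendants of $u$ with scale greater than $R^-$ are soft, because they have the same $R^+$ and $\Delta$ cannot increase. Fix a child $u'$ of $u$ and give it *share* $1$. Each of these soft nodes in the subtree of $u'$ divides its share between its children.

- At a boosted cut with outer fraction $p'$, the outer child gets the fraction $p'/2$.
- At a plain cut, let $p^\circ$ be the fraction of the weight *of $u$* lying on the side away from the median *of $u$*. The child on that side gets the fraction $\max\{p^\circ,h^{-8}\}$.

In both cases the other child gets the rest.

Let $\varrho\in[R/h,R]$ be a power of two. A *$\varrho$-node* is the first node of scale at most $\max\{\varrho,R^-\}$ on a path starting at $u'$. It is *popular* if its share is at least $k^{-1/2}$. A center *reaches* a node if it belongs to that node's set and lies in no window on the way there from $u'$. Let $\varrho_c(u')$ be the least $\varrho$ for which $c$ reaches a popular $\varrho$-node. It exists, because $u'$ itself is a popular $R$-node. Let $\pi_c$ be the maximum of $\varrho_c(u')^2$ over the two children.

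**Stage 2: the thresholds.** We now pass the tokens down the skeleton. Hard cuts are kept, and nothing is rescued at them.

At a regular cut, consider each child $u'$, each $\varrho$, and each popular $\varrho$-node. Among the centers of $I$ that have a token at $u$ and reach this node, if there are any, *flag* one whose $i$th coordinate is furthest toward the side of $u'$. Light and stale cuts have no flags. For fixed $u'$ and $\varrho$, the shares of the $\varrho$-nodes sum to at most $1$. So there are at most $Q=2\sqrt k\,(1+\log_2h)$ flags.

Put $\delta=\eta a/(8Q)$. A threshold $\theta^*$ is *allowed* if $|\theta^*-\theta|\le\eta a/2$ and $|\theta^*-c_i|\ge\delta$ for every flagged $c$. Replace $\theta$ by an allowed threshold minimizing the *charge*
$$\sum_{c\in I}\min\{\lambda,\ \kappa_cN_{c,i}(\theta^*)\},\qquad \kappa_c=\pi_c+b+R^2\,\mathbf 1\big[|\theta^*-c_i|\ge\delta\big].$$
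Rescue the separated points of a token for $c$ exactly when $c\in I$ and $\kappa_cN_{c,i}(\theta^*)>\lambda$. Every token then moves to a child whose set contains its center.

### 3.4 Theoretical guarantees

**Theorem 1.** *For every $\mathcal X$, every set $\mathcal M$ of $k$ centers, and every $0\le s\le k$, a randomized algorithm finds a labeled tree $T$ with at most $k+s$ leaves and*
$$\mathrm{cost}_{\mathcal M}(T)\le O\!\left(\frac{k\ln^2(s+2)}{s+1}\right)\mathrm{cost}(\mathcal M).$$
*It runs in expected polynomial time in the real-arithmetic model.*

Taking $\mathcal M$ from a constant-factor approximation such as [10] gives the same ratio against the optimal $k$-means cost. The theorem follows from the next proposition, which we prove in Appendix A.

**Proposition 1.** *In both regimes, $\mathbb E[\mathrm{bill}]\lesssim W_0k\ln(s+2)$.*

*Proof of Theorem 1.* We have $W_0k\ln(s+2)=\lambda(s+1)/A$. For large $A$, Markov's inequality shows that the bill is below $\lambda(s+1)$ with probability at least $1/2$. We repeat the algorithm until this happens. There are then at most $s$ rescues, and the cost is at most $2k+2\lambda(s+1)$, as required.

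One run creates $O(k)$ nodes in expectation, by Proposition 1 in the first regime and by Lemma 3 in the second. In each coordinate, the intensities are piecewise linear and the charges are piecewise constant, with polynomially many pieces. The set $B$ can be sampled as needed. ∎

### 3.5 Example where the guarantee is optimal

Our hard dataset places the centers in a grid, with data points on the centers and on their grid neighbors. In each direction, the slices of the set of centers are cyclic translates of one random set. This keeps all slices evenly spread, even when they contain far fewer than $\log k$ centers.

**Theorem 2.** *For all large $k$ and all $0\le s\le k$, there is a dataset in dimension $O(\log k)$ on which every $k$-clustering induced by a tree with at most $k+s$ leaves costs $\Omega(k/(s+1))$ times the optimum. If $s\ge(\ln\ln k)^2$, the same holds with the factor $\Omega(k\ln^2s/s)$.*

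The proof is in Appendix A.6.

## 4 Conclusion

We showed that the best worst-case ratio with $k+s$ leaves is $\Theta(k\log^2s/s)$ for $(\ln\ln k)^2\le s\le k$, and that the upper bound extends down to $s=0$. We do not know whether the factor $\log^2s$ is necessary for smaller unbounded $s$. Our constants are large, and we make no claim about practical performance. Unlike ExKMC, our algorithm builds a new tree for each budget. It would be interesting to determine what a single nested sequence of trees can achieve.

## References

1. S. Dasgupta, N. Frost, M. Moshkovitz, C. Rashtchian. Explainable $k$-means and $k$-medians clustering. ICML 2020.
2. N. Frost, M. Moshkovitz, C. Rashtchian. ExKMC: Expanding explainable $k$-means clustering. arXiv:2006.02399, 2020.
3. K. Makarychev, L. Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. ICML 2021.
4. B. Gamlath, X. Jia, A. Polak, O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS 2021.
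5. H. Esfandiari, V. Mirrokni, S. Narayanan. Almost tight approximation algorithms for explainable clustering. SODA 2022.
6. A. Gupta, M. R. Pittu, O. Svensson, R. Yuan. The price of explainability for clustering. FOCS 2023.
7. K. Makarychev, L. Shan. Explainable $k$-means: Don't be greedy, plant bigger trees! STOC 2022.
8. M. Charikar, L. Hu. Near-optimal explainable $k$-means for all dimensions. SODA 2022.
9. E. Laber, L. Murtinho. On the price of explainability for some clustering problems. ICML 2021.
10. T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, A. Wu. A local search approximation algorithm for $k$-means clustering. SoCG 2002.
11. V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and its Applications 16, 1971.

## A Omitted proofs

### A.1 Estimates for both regimes

In the second regime we condition on $B$ until the last step of Section A.5. The total intensity satisfies $f\le\Gamma a$, with $\Gamma=1$ in the first regime and $\Gamma\lesssim\ln^2k$ in the second. For any nonnegative function $\chi$ of a node and a cut, the drawn cuts $\omega_u$ satisfy
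$$\mathbb E\sum_u\chi(u,\omega_u)=\mathbb E\sum_u\tau_u\int\chi(u,\omega)f\,d\omega .$$
We call the integral the *rate* of $\chi$.

Fix $c$ and $i$. Directly from the definitions,
$$\{\theta:c\in I\}\text{ has length at most }3\eta a_{c,i},\text{ and on it }\ \tfrac12a_{c,i}\le a\le2a_{c,i}\ \text{ and }\ p\ge p_{c,i}.\tag{1}$$
In each coordinate, at least half of the weight is at distance at least $a_{c,i}$ from $c_i$. Summing over coordinates gives $r_c\le\sqrt2R$.

The lengths of the inadmissible sets in the $d$ coordinates form a vector of norm at most $2R/k$. Indeed, a cut separating a close pair separates an edge of a spanning forest of the close pairs. These cuts contribute norm at most $k\cdot R/k^2$. The core condition contributes at most $4\sqrt k\,R/k^2$.

Call an admissible cut *usable* if $f\ge a$. On either side of $m_i$, among heights at most $t$, the admissible cuts that are not usable have length at most $t/100$. This is because each center lies in the window for a length at most $2\eta t$ of these heights. By Markov's inequality, each of the two conditions on plain cuts therefore fails on length at most $2t/K$.

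A drawn cut *crosses* $x\in\mathcal X_c$ if $c\in S\setminus I$ and $|\theta-c_i|\le2|x_i-c_i|$. If $c\in S\setminus I$ and a threshold within $\eta a/2$ of $\theta$ separates $x$ from $c$, then the cut crosses $x$.

**Lemma 1.** *Start at any node, condition on the past, and follow a path that chooses each child using only what has been drawn so far. In (b)–(d), assume that all sets on the path contain $c$.*

*(a) The time spent at a given scale $R$ is $O(\ln k/R^2)$, both in expectation and with probability at least $1-k^{-2}$.*

*(b) For $U\ge1$, $\ \mathbb E\int r_c^2\,\mathbf 1[W\ge U]\,dt\lesssim\ln(2+2k/U)$.*

*(c) For $x\in\mathcal X_c$, the expected sum of $R^2$ over the cuts crossing $x$ is $\lesssim\Gamma\eta^{-1}\ln^2k\,\|x-c\|^2$.*

*(d) $\mathbb E\int R^2\,\mathbf 1[c\text{ is not in the core}]\,dt\lesssim\ln^3k$.*

*Proof.* (a) Let $\|c-c'\|>R/2$. Let $g_i$ be the length of the usable cuts between $c_i$ and $c_i'$ whose windows contain neither center. By the estimates above,
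$$\|g\|\ge R/2-(0.01+3\eta)(r_c+r_{c'})-2R/k\ge R/4 .$$
These cuts have total intensity at least $\sum_ig_i^2/4\ge R^2/64$, and after one of them no child contains both centers. Every node of scale $R$ contains such a pair. So the time exceeds $t$ with probability at most $k^2e^{-tR^2/64}$.

(b) In the same way, the usable cuts between $m$ and $c$ with $c\notin I$ have total intensity at least
$$\tfrac12(0.98\,r_c-2R/k)_+^2\ge r_c^2/5-O(R^2/k^2).$$
Each of them at least halves $W$. The path visits at most $k$ scales, so by (a) the error term contributes $O(\ln k/k)$.

(c) If a fixed cut is admissible at scale $R$ and later at scale $R'$, then $R'>R/k^2$. It is therefore admissible at $O(\ln k)$ scales. By (a), $\mathbb E\int R^2\,\mathbf 1[\text{it is admissible}]\,dt\lesssim\ln^2k$. A crossing cut has intensity at most $\Gamma|\theta-c_i|/\eta$. Now integrate over $|\theta-c_i|\le2|x_i-c_i|$ and sum over $i$.

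(d) Suppose that a later set has diameter $t$ and weight greater than $3W/4$. In each coordinate, its members at distance at least $a_{c,i}$ from $c_i$ have weight at least $W/4$. Hence $r_c\le2t$. So if $c$ is not in the core at scale $R$, the weight has fallen by a factor $3/4$ once the scale is at most $R/(4k^2)$. It follows that $c$ is outside the core at $O(\ln^2k)$ scales, and we apply (a) to each. ∎

Let $v_{Y,i}(b)=\int\min\{\lambda,bN_{Y,i}(\theta)\}\,d\theta$, and let $v_Y(b)\in\mathbb R^d$ be the corresponding vector. We write $v_c$ when $Y=\mathcal X_c$. The next lemma is a variant of Hardy's inequality.

**Lemma 2.** *Let $t_1\ge t_2\ge\cdots$ be the values $|x_i-c_i|$ for $x\in Y$, and let $\varphi(z)=\min\{\sqrt z,1/z\}$. Then*
$$v_{Y,i}(b)^2\lesssim\lambda b\sum_jt_j^2\,\varphi(jb/\lambda).$$
*In particular, with $r$ ranging over the powers of two,*
$$v_{c,i}(b)\lesssim\sqrt{\lambda bE_{c,i}},\qquad\sum_r\|v_c(r^2)\|^2/r^2\lesssim\lambda E_c.\tag{2}$$

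*Proof.* Put $n=\lambda/b$. Since $N_{Y,i}(\theta)\le\#\{j:t_j\ge|\theta-c_i|\}$, we have
$$v_{Y,i}(b)\le2\min\{\lambda,b\}\sum_{j\le\lceil n\rceil}t_j .$$
This proves the first claim for $n\le1$. For $n>1$, Cauchy–Schwarz gives $(\sum_{j\le2n}t_j)^2\lesssim\sqrt n\sum_{j\le2n}\sqrt j\,t_j^2$, which again proves it. For (2), use $\varphi\le1$ and $\sum_r\varphi(jr^2/\lambda)\lesssim1$. ∎

### A.2 Proposition 1 with many extra leaves

Let $\bar n$ be the expected number of rescues. It is finite, since by Lemma 1(a) each point meets finitely many cuts in expectation.

By (P), a dropped point adds at most $R^2$ to the bill. By Lemma 1(c), the points dropped with $c\notin I$ contribute $O(k\ln^2k)$ in expectation. A token $(c,Y)$ with $c\in I$ contributes at most $\min\{\lambda,R^2N_{Y,i}(\theta)\}$. By (1), this has rate at most $2r_c\|v_Y(R^2)\|$.

Applying Lemma 1(b) to each token from its creation gives
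$$\mathbb E\sum_{\text{tokens}}\int r_c^2\,dt\lesssim(k+\bar n)\ln k .$$

Next fix $x$ and $i$, and follow $x$ while it belongs to a token. Its rank $j$ in Lemma 2, with ties broken consistently, never increases. So $jR^2/\lambda$ never increases, and it falls by a factor at least $4$ whenever the scale changes. It therefore visits each dyadic interval at only one scale. Lemma 1(a) gives $\mathbb E\int R^2\varphi(jR^2/\lambda)\,dt\lesssim\ln k$, and Lemma 2 gives
$$\mathbb E\sum_{\text{tokens}}\int\|v_Y(R^2)\|^2dt\lesssim\lambda k\ln k .$$

Let $X=\mathbb E[\text{bill}]$, so that $\lambda\bar n\le X<\infty$. By Cauchy–Schwarz,
$$X\lesssim k\ln^2k+W_0k\ln k+\sqrt{kX}\,\ln k .$$
Hence $X\lesssim k\ln^2k+W_0k\ln k$. In this regime $\ln k\lesssim\ln(s+2)\lesssim W_0$, and the proposition follows. ∎

### A.3 The skeleton

From here through Section A.5 we are in the second regime. We divide the nodes containing $c$ into *paths of $c$*. One path starts at the root. Whenever $c$ lies in a window, the current path continues to the outer child, and a new path starts at the inner child.

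**Lemma 3.** *From any node on, a path of $c$ meets $O(\eta\ln^3k)$ windows containing $c$ in expectation. The expected number of paths of $c$ is at most $2$.*

*Proof.* By (1), such windows have rate $O(\eta\Gamma r_c^2)$, so Lemma 1(b) gives the first claim. Each path therefore starts at most $1/2$ new paths in expectation. ∎

In particular, the skeleton has at most $2k$ leaves in expectation. Moreover, the expectation bounds of Lemma 1 remain valid, up to a factor $2$, when summed over all paths of $c$.

Let $H(z)=\min\{z^2,W_0z\}$. This function is increasing, is concave as a function of $z^2$, and satisfies $H(z+z')\lesssim H(z)+H(z')$.

**Lemma 4.** *With sums over the active nodes,*
$$\mathbb E\sum_u\tau_uWZ\lesssim k\ln(1+2k/J),\qquad\mathbb E\sum_uH(F(\omega_u))\lesssim W_0k\ln(s+2).$$

*Proof.* **Boosted cuts are plentiful.** Fix an active node and write $L=L(p)$. The centers beyond a cut satisfy
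$$\sum_c\frac{w_c}WL(p_{c,i})^2\le\int_0^pL(t)^2dt\le\tfrac52\,pL^2 .$$
Writing $a_{c,i}^2=\int_0^{a_{c,i}}2a\,da$, we obtain $\int y\,aL\,d\omega\ge WZ/5$.

The cuts with $p<h^{-8}$ contribute $O(Wh^{-8}\Delta^2\ln^2k)$ to this integral, and the inadmissible cuts contribute $O(W\Delta R/k)$. Both terms are $o(WZ)$, because the node is active. Next, by (1), Cauchy–Schwarz, and $\sqrt{E_c}\le w_c/2$,
$$\int F\,aL\,d\omega\le3\sum_c\sqrt{\psi_cE_c\rho_c}\le3WZ,\qquad\int\frac{w(I)}\eta\,aL^2\,d\omega\le6WZ.\tag{3}$$
So the cuts with $F>Ky$ or $w(I)>K\eta pW$ contribute at most $9WZ/K$. Therefore
$$\int_{\text{boosted}}y\,aL\,d\omega\ge WZ/10.\tag{4}$$

**A potential.** For $U\in\{J,W_0\}$, let
$$G_U=\ln\frac{W+U}{pW+U},\qquad g_U=pWG_U .$$
Along a path of $c$, the quantity $\ln(1+W/U)$ never increases. It falls by $G_U$ at each soft cut whose outer set contains $c$. Weighting by $w_c$ and using Lemma 3,
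$$\mathbb E\sum_{u\text{ soft}}g_U(\omega_u)\le4k\ln(1+2k/U).\tag{5}$$
Since $p\le1/2$, we have $G_U\gtrsim\min\{1,W/U\}$. Also $\ln(1/p)\le G_U+\ln(1+U/(pW))$, so $L\le G_U+2\Lambda$. Together these give $\Lambda g_U\gtrsim\min\{1,W/U\}\,y$. By (4), the rate of $g_U$ at an active node is $\gtrsim\min\{1,W/U\}WZ$. Hence
$$\mathbb E\sum_{u\text{ active}}\tau_u\min\{1,W/U\}\,WZ\lesssim k\ln(1+2k/U).\tag{6}$$
Taking $U=J$ proves the first claim. For the second claim take $U=W_0$, and note that $\ln(1+2k/W_0)\lesssim\ln(s+2)$.

**Boosted cuts.** Here $H(F)\lesssim H(y)$, so by (5) it suffices to show $H(y)\lesssim W_0g_{W_0}$. If $W\le W_0$, then $y^2\le4pW^2\lesssim W_0g_{W_0}$. If $W>W_0$, then $g_{W_0}\gtrsim pW$ and $y\le g_{W_0}+2pW\Lambda$. It remains to check that $H(pW\Lambda)\lesssim W_0\,pW$. When $pW\ge W_0$, this holds because $\Lambda\le2$. Otherwise it holds because $(pW/W_0)\Lambda^2\lesssim1$.

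**Plain cuts.** By (3), the rate of $W_0F$ is $O(W_0WZ)$. By Cauchy–Schwarz and the condition on $\psi(I)$,
$$F^2\le2K\eta WZ\,E_i(I)/(\eta a)^2 .$$
By (1), $\int E_i(I)/(\eta a)\,d\omega\le6W$, so the rate of $F^2$ is $O(W^2Z)$. Thus the rate of $H(F)$ is $\lesssim W_0\min\{1,W/W_0\}WZ$, and (6) finishes the proof. ∎

### A.4 Where dropped points land

**Lemma 5.** *Condition on the skeleton down to a node $u$ and on its cut. If the cut is regular, then every $c\in I$ satisfies*
$$\mathbb E\,\pi_c\lesssim\psi_c+\eta R^2\ln^3k .$$

*Proof.* Fix a child $u'$ and follow the path of $c$ from it. Unprimed quantities refer to $u$, and primed quantities to a node on this path. Put $\sigma^2=\psi_c+\eta R^2$, so that $\sigma\ge R/h$. Let $C$ be a large constant.

We discard two events. The first is that the path meets a window containing $c$. The second is that the time bound of Lemma 1(a) fails at some scale in $[R/h,R]$. By Lemmas 1 and 3 they have probability $O(\eta\ln^3k)$, and we always have $\varrho_c(u')\le R$.

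We claim that, for each power of two $\varrho\in[C\sigma,R]$, the probability that neither event occurs and the $\varrho$-node on the path is unpopular is $O((\sigma/\varrho)^3)$. This suffices, since it gives
$$\mathbb E\,\varrho_c(u')^2\lesssim\sigma^2+\sum_{\varrho\ge C\sigma}\varrho^2(\sigma/\varrho)^3+\eta R^2\ln^3k\lesssim\sigma^2+\eta R^2\ln^3k.$$

**Boosted cuts.** Moving to the outer child multiplies the weight by $p'$ and the share by $p'/2\ge p'^2$. Moving to the inner child multiplies the share by $1-p'/2$, and multiplies the weight by at most $1-p'+K\eta p'\le1-p'/2$. In both cases the share factor is at least the square of the weight factor. The weight never increases, and it is at least $h^{-8}J$ just after the last boosted cut. So all boosted cuts together multiply the share by at least
$$\big(h^{-8}J/(2k)\big)^2\ge k^{-1/5}.$$

**Plain cuts.** Let $X$ be the sum of $\ln(1/\text{factor})$ over the plain cuts before the $\varrho$-node, where we use the share factor of the side containing $c$. Outside the discarded events, unpopularity implies $X\ge0.3\ln k$. Each term of $X$ is at most $8\ln h=0.08\ln k$.

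We bound the rate of $X$ at a node of scale $R'>\varrho$. The intensity of a plain cut $(i,\theta')$ is at most
$$|\theta'-m_i'|\le|\theta'-m_i|+|m_i-m_i'| .$$
Also $\|m-m'\|\le r_c+\sqrt2R'\le3R'$, because $r_c\le\sigma$.

If $\theta'$ lies between $m_i$ and $c_i$, then $p^\circ\ge p_{c,i}$, so the term is at most $L(p_{c,i})$. These cuts contribute rate at most
$$\sum_iL(p_{c,i})\,a_{c,i}\big(a_{c,i}+|m_i-m_i'|\big)\le\sqrt{\rho_c}\,(r_c+3R')\lesssim\sigma R' .$$
For any other cut, the term is at most $2p^\circ+2h^{-8}$. Expanding $p^\circ$ as a sum over the centers of $u$, its part of the rate is at most
$$2\sum_{\tilde c\in S}\frac{w_{\tilde c}}W\,r_{\tilde c}\,(r_{\tilde c}+3R')\lesssim Z+\sqrt Z\,R'\lesssim\sigma R' .$$
The remaining part is at most $2h^{-8}\Delta^2$. Since $u$ is soft and $R^+\le hR$, we have $\Delta^2\le h^3R^2$, so this part is at most $\sigma^2$.

Multiply the rate $O(\sigma R')$ by the time $O(\ln k/R'^2)$ and sum over the scales $R'>\varrho$. Outside the discarded events, the integrated rate $\Theta$ of $X$ is therefore at most $\mu=O(\sigma\ln k/\varrho)$.

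For an increasing jump process with jumps at most $j$, the process $\exp(\alpha X-\Theta(e^{\alpha j}-1)/j)$ is a supermartingale. Choosing $e^{\alpha j}=t/\mu$ gives the Chernoff bound
$$\Pr[X\ge t,\ \Theta\le\mu]\le(e\mu/t)^{t/j}\qquad(t>\mu).$$
Here $t=0.3\ln k$ and $t/j>3$, and $e\mu<t$ when $C$ is large. This proves the claim. ∎

### A.5 Proposition 1 with few extra leaves

For a soft cut, put $\ell=\eta a$ and
$$\varepsilon=\eta JR^2E_i(I)/\ell^2 .$$

**Lemma 6.** *Condition on the skeleton down to a soft node $u$ and on its cut. The expected charge of the cut is*
$$\lesssim\ \mathbf 1[u\text{ is active}]\,H(F)\ +\ \varepsilon\ +\ \frac1\ell\sum_{c\in I}v_{c,i}(b).\tag{7}$$

*Proof.* For every $t>0$,
$$\int_{|\theta^*-c_i|\ge t}N_{c,i}(\theta^*)\,d\theta^*\le E_{c,i}/t.\tag{8}$$
Let $F_\pi=\ell^{-1}\sum_{c\in I}\sqrt{\pi_cE_{c,i}}$. The allowed thresholds have length at least $3\ell/4$. If $F_\pi>0$, remove those within distance $\sqrt{\pi_cE_{c,i}}/(8F_\pi)$ of $c_i$, for each $c\in I$. A set of length at least $\ell/2$ remains. We average the charge over this set, treating the three terms of $\kappa_c$ separately.

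- The term $\pi_c$ gives at most $16F_\pi^2$ by (8), and also $O(W_0F_\pi)$ by (2).
- The term $b$ gives at most $2\ell^{-1}\sum_{c\in I}v_{c,i}(b)$.
- The last term gives at most $16QR^2E_i(I)/\ell^2\lesssim\varepsilon$, by (8) and $Q\le\eta J$.

These bounds hold whatever the flags are. It remains to bound $\mathbb E\,H(F_\pi)$.

For a stale cut, $F_\pi=0$. For a light cut, $F_\pi^2\le|I|R^2E_i(I)/\ell^2\lesssim\varepsilon$. For a regular cut, we have $|I|\le2K\eta k$ and $\eta k\ln^3k\le J$. Lemma 5 and Minkowski's inequality then give $(\mathbb EF_\pi^2)^{1/2}\lesssim F+\sqrt\varepsilon$. By concavity, $\mathbb E\,H(F_\pi)\lesssim H(F)+\varepsilon$.

Finally, suppose that the cut is regular and $u$ is not active. The cut is not light, so $W\ge J$, and hence $Z<\Delta^2/h^7\le R^2/h^4$. Then $\psi(S)\le4kR^2/h^4\le\eta JR^2$, so $F^2\le\varepsilon$. ∎

**Splitting the bill.** We claim that the bill is at most the sum of three quantities:

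1. $R^2\sum_{c\in S}N_{c,i}(\theta)$, summed over the hard cuts;
2. $R^2$, summed over all pairs of a soft cut and a point that it crosses;
3. the charges of the soft cuts.

By (P), a point dropped at a node of scale $R$ adds at most $R^2$ to the bill. This accounts for hard cuts and for points dropped with $c\notin I$. The charges cover all rescues, and all points dropped with $c\in I$ and $\kappa_c\ge R^2$.

In the remaining case, a point $x\in\mathcal X_c$ is dropped into a child $u'$ at a regular cut, and $|\theta^*-c_i|<\delta$. Let $u^*$ be the popular $\varrho_c(u')$-node that $c$ reaches. The center flagged for $u^*$ lies at least as far toward $u'$ as $c$ does, and it is at distance at least $\delta$ from $\theta^*$. It therefore lies on the side of $u'$. It meets no window on the way to $u^*$, so its token arrives at $u^*$ whatever thresholds are chosen later.

If $x$ also arrives at $u^*$, then (P) shows that it adds at most $\max\{\pi_c,b\}\le\kappa_c$. Otherwise $x$ leaves the path of $c$ at a soft node whose window does not contain $c$. That node holds a token, and its cut crosses $x$, so the second quantity pays for $x$. This proves the claim.

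**Hard cuts.** In coordinate $i$, give $\theta$ a density equal to its distance from $\{c_i:c\in S\}$. Against this measure, $\sum_cN_{c,i}$ integrates to at most $k/2$ over all coordinates. Let $n=|S|$, and let $t_1,\dots,t_{n-1}$ be the consecutive gaps in coordinate $i$. In this coordinate, the size of the smaller side integrates to
$$\tfrac14\sum_j\min\{j,n-j\}\,t_j^2\ \gtrsim\ \Big(\sum_jt_j\Big)^2\Big/\ln k .$$
So the chosen cut separates $O(k\ln k/\Delta^2)$ points per center on its smaller side. Each point is charged $R^2\le\Delta^2/h$. A path enters the smaller side at most $\log_2k$ times. By Lemma 3, the first quantity has expectation $O(k^2\ln^2k/h)\lesssim W_0k$.

**Crossings.** By Lemmas 1(c) and 3, the second quantity has expectation $O(kh^2\ln^4k)\lesssim W_0k$.

**The first two terms of (7).** Lemma 4 bounds the total of the first term. For the second, note that a core center lies in no admissible window. By (1), the rate of $\varepsilon$ is
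$$\lesssim\ \Gamma JR^2\sum_{c\text{ not in the core}}E_c .$$
By Lemmas 1(d) and 3, its total is $O(Jk\ln^5k)=O(W_0k)$.

**The last term of (7).** Here we use the randomness of $B$. The skeleton down to a node of scale $R$, including its cut, depends on $B$ only through $B\cap[R,\infty)$. Given this information, each power of two $r<R$ equals $R^-$ with probability at most $\beta$. For cuts that are not light, we may therefore replace $v_c(b)$ by
$$\bar v_c(R)=\beta\sum_{r<R}v_c(r^2)+\mathbf 1[R^+>hR]\,v_c(R^2).$$
For a fixed $R$, we have $\Pr[R^+>hR]\le(1-\beta)^{\log_2h}\le\beta^2$. By Minkowski's inequality and (2),
$$\mathbb E\sum_R\|\bar v_c(R)\|^2/R^2\lesssim\beta^2\lambda E_c .$$
Applying Lemmas 1(a) and 3 conditionally on $B$ gives
$$\mathbb E\sum_u\tau_u\sum_{c\in S}\|\bar v_c(R)\|^2\lesssim\beta^2\lambda k\ln k.\tag{9}$$

Light cuts have $b=0$. Any other cut has $W\ge J$. If it is also boosted, then $pW\ge J$, so $\Lambda\lesssim\ln\ln k$. Define $z_c=\sqrt{\rho_c}$ at active nodes, and $z_c=r_c\mathbf 1[W\ge J]$ at other nodes. By (1), the rate of the term under consideration is
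$$\lesssim\ \ln\ln k\sum_{c\in S}z_c\,\|\bar v_c(R)\| .$$
Lemmas 1(b), 3, and 4 give $\mathbb E\sum_u\tau_u\sum_cz_c^2\lesssim kD$, where
$$D=\ln(2+2k/J)\lesssim\ln(s+2)+\ln\ln k .$$
By Cauchy–Schwarz and (9), the total is
$$\lesssim\ W_0k\sqrt D\cdot\frac{\ln\ln k}{(\ln k)^{1/4}}\ \lesssim\ W_0k\ln(s+2).$$
This completes the proof of Proposition 1. ∎

### A.6 Hard-to-explain dataset

*Proof of Theorem 2.* Let $M$ be a prime with $5\le M\le k$, chosen below. Put $G=\lfloor k/M\rfloor$ and $d=\lceil C\ln k\rceil$ for a large constant $C$. Choose independent uniform $\alpha_i\in\mathbb Z_M\setminus\{0\}$ and $\gamma_{g,i}\in\mathbb Z_M$. For $t\in\mathbb Z_M$, define a point of the grid $\{0,\dots,M-1\}^d$ by
$$c(g,t)_i=\alpha_it+\gamma_{g,i}\bmod M .$$
The centers are all such points with $1\le g\le G$, together with $k-GM$ points with $g=G+1$.

Two centers differ by at least $M/4$ in each coordinate independently, with probability at least $0.3$. By Hoeffding's inequality, with probability $1-o(1)$ all pairs are at distance at least $M\sqrt d/8$.

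The dataset contains $kdM^2$ copies of each center $c$, and one copy of each *neighbor* $c\pm e_i$ that lies in the grid. The optimal cost is positive and at most $2dk$.

**From strays to cost.** Fix a labeled tree with at most $k+s$ leaves. We may assume that every cut splits the grid points of its cell. Call a neighbor a *stray* if it is not in the leaf of its center. We claim that if there are at least $2s+1$ strays, or if two centers share a leaf, then
$$\frac{\text{cost}}{\text{optimal cost}}\gtrsim\frac{(s+1)M^2}k.\tag{10}$$

If some center is at distance more than $1$ from the mean of its cluster, its copies alone give (10). Otherwise each of the $k$ clusters contains exactly one center. A box containing two neighbors of $c$ also contains $c$. So each of the at most $s$ leaves without a center returns at most one stray to the cluster of that stray's center. At least $s+1$ strays remain, and each costs at least $(M\sqrt d/8-2)^2\gtrsim M^2d$. This proves (10). We may now assume that the centers lie in distinct leaves.

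**The first bound.** It is trivial if $k<20(s+1)$. Otherwise take $M$ between $k/(4(s+1))$ and $k/(2(s+1))$. Each value of each coordinate is taken by at least $G\ge2(s+1)$ centers. So the root cut creates at least $G$ strays, and (10) gives $\Omega(k/(s+1))$.

**The second bound.** Let $M_0=k\log_2s/(200s)$, and take $M\in[M_0/2,M_0]$. For large $k$ we have $M\ge5$, $G\log_2G\ge50s$, and $G\ge(\ln d)^{1.9}$. Put
$$V=G^{-1/8},\qquad n=\lceil V^{-1}\log_2(1/V)\rceil .$$

Fix $i$, and consider the $G$ centers with $g\le G$ and a given value in coordinate $i$. In the other coordinates they form a cyclic translate of the points
$$\big(\gamma_{g,j}-\alpha_j\alpha_i^{-1}\gamma_{g,i}\big)_{j\ne i},\qquad g=1,\dots,G .$$
These points are independent and uniform in $\mathbb Z_M^{d-1}$.

Consider the sets that restrict at most $n$ coordinates to cyclic intervals. This family is invariant under translation, and it has at most $(5dG^2)^n$ traces on any $2G$ points. By the Vapnik–Chervonenkis inequality [11], the probability that some empirical frequency is off by more than $V/2$ is at most
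$$4(5dG^2)^n\,e^{-GV^2/32}=o(1/d).$$
So we can fix an outcome in which the distance bound holds and no such deviation occurs for any $i$.

The *volume* of a node is the fraction of the grid in its cell. Consider a node of depth at most $n$ and volume $\nu\ge V$. Every coordinate slice through its cell contains at least $G\nu/2\ge2$ centers. So the node is not a leaf, and its cut creates at least $G\nu/2$ new strays.

The volumes of these nodes sum to at least $\log_2(1/V)$. If one of them has depth $n$, its ancestors already give $nV\ge\log_2(1/V)$. Otherwise, the sum equals the expected depth at which a uniform grid point first enters a node of volume below $V$. These first nodes form a binary prefix code for a distribution of entropy at least $\log_2(1/V)$, and the expected length of a prefix code is at least the entropy.

There are therefore at least $G\log_2G/16\ge2s+1$ strays. By (10), the ratio is $\Omega(sM^2/k)=\Omega(k\ln^2s/s)$. ∎
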